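# LINEAR CONVERGENCE OF GRADIENT METHOD TO LOCAL MINIMA FOR DOUBLE PARALLEL FEEDFORWARD NEURAL NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of batch gradient training for a Double Parallel Feedforward Neural Network (DPFNN) is investigated. Wang, Wu, Li and Li proved convergence to a stationary point, assuming that there are only finitely many such points. We drop this assumption and determine both the nature of the limit and the rate. Let the activation be tanh, and let there be at least twice as many samples as weights. For almost every training set and almost every initial value, weights that do not escape to infinity converge linearly to a local minimum. No strict saddle property is assumed, and an example shows that this property fails on an open set of data. The same result is proved for the logistic activation, apart from one explicitly described type of limit.

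**Key Words.** Double parallel feedforward neural network, gradient method, local minimum, non-strict saddle, linear convergence.

## 1. Introduction

In a Double Parallel Feedforward Neural Network (DPFNN), the input reaches the output node along two paths, one through a hidden layer and one direct. Wang, Wu, Li and Li [15, Theorem 3.1] analysed its training by the batch gradient method. For bounded hidden-to-output weights and a small learning rate, they proved that the error decreases and its gradient tends to zero. If the weights also stay in a bounded region with finitely many stationary points, they converge to one of them. The concluding section of [15] calls this limit a local minimum point, but the proof shows only stationarity and gives no rate.

General results close part of this gap. For analytic activations, the Łojasiewicz inequality makes the finiteness assumption unnecessary [1] and yields a rate $O(n^{-\beta})$ with an unspecified $\beta>0$ (cf. [3]). Almost every initial value avoids the strict saddles, where the Hessian has a negative eigenvalue [11, 12]. Linear rates are known for very wide networks with suitable initialization [7]. For gradient flows, a convergence–divergence dichotomy is given in [10], and non-oscillation has recently been proved in [5, 6]. These last results do not decide whether the limit is a minimum.

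The closest work on networks of fixed size concerns the stationary points themselves. Sontag [13] showed that, for generic data and enough samples, they represent only finitely many functions. Benning and Dereich [4] proved generic nondegeneracy of stationary points without redundant hidden nodes. Redundant nodes, however, produce whole manifolds of stationary points [8], near which model dynamics were studied in [16]. Such manifolds can contain saddles with positive semidefinite Hessian. The results of [11, 12] do not apply there, and the function $t^3$ shows that a saddle of this kind can attract an open set.

We prove that, for generic data, these saddles of a DPFNN attract only a null set, and that convergence to the remaining limits is linear. To our knowledge, neither statement was known for networks of fixed size. The main step shows that the degenerate weights can vanish only at the rates $n^{-1}$ and $n^{-1/2}$, along unstable asymptotic profiles. The rescaling used there is related to the blow-up method of [2] for gradient flows.

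Section 2 describes the network and Section 3 states the theorem. Section 4 gives an example, and Section 5 contains conclusions. The proofs are in the Appendix.

## 2. Double Parallel Feedforward Neural Networks

We use the network of [15], with $p\ge2$ input nodes, $m\ge1$ hidden nodes and one output node. As in [15], biases are included by writing each input as $\mathbf x=(\tilde{\mathbf x},-1)$ with $\tilde{\mathbf x}\in\mathbb R^{p-1}$. The weights form a vector $\mathbf W=(\mathbf u,\mathbf v_1,\dots,\mathbf v_m,\mathbf w)\in\mathbb R^d$, where $d=p+mp+m$. The output is

$$y=g(z),\qquad z=z(\mathbf W,\mathbf x)=\sum_{i=1}^m w_i\,g(\mathbf v_i\cdot\mathbf x)+\mathbf u\cdot\mathbf x. \tag{1}$$

A training set $\{\tilde{\mathbf x}^j,O^j\}_{j=1}^J$ is a point of $\mathbb R^{pJ}$. Its error function is

$$E(\mathbf W)=\sum_{j=1}^J g_j\big(z(\mathbf W,\mathbf x^j)\big),\qquad g_j(t)=\tfrac12\big(g(t)-O^j\big)^2. \tag{2}$$

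The gradient method with learning rate $\eta>0$ is

$$\mathbf W^{n+1}=T(\mathbf W^n),\qquad T(\mathbf W)=\mathbf W-\eta\nabla E(\mathbf W). \tag{3}$$

Put $\sigma=g-g(0)$ and $\bar{\mathbf u}=\mathbf u-g(0)(\sum_i w_i)\mathbf e_p$, where $\mathbf e_p$ is the last unit vector. Then

$$z=\sum_i w_i\,\sigma(\mathbf v_i\cdot\mathbf x)+\bar{\mathbf u}\cdot\mathbf x. \tag{4}$$

We write $\mathbf v_i\cdot\mathbf x=\mathbf a_i\cdot\tilde{\mathbf x}+b_i$. The node $i$, or the vector $\mathbf v_i$, is *constant* if $\mathbf a_i=0$. The node is *idle* if $w_i=0$ or $\mathbf v_i=0$, and *null* if both vanish. A weight vector is *mixed* if it has both a null node and an idle node that is not null.

We call $\mathbf W^*$ a *regular local minimum* if $E=E(\mathbf W^*)+\|Y\|^2$ in some smooth local coordinates $(\tau,Y)$ centred at $\mathbf W^*$. This is the Morse–Bott condition, and it allows non-isolated minima.

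## 3. Main Results

We use the following assumptions.

(B1) $g(t)=\tanh t$ or $g(t)=1/(1+e^{-t})$.

(B2) For some $R$, we have $\|\mathbf w^n\|\le R$ for all $n$ and $\eta L_R<2$, where $L_R=\sup_{\|\mathbf w\|\le R}\lambda_{\max}(\nabla^2E(\mathbf W))$.

(B3) $J\ge2d$.

The number $L_R$ is finite because $g,g',g''$ are bounded. Assumption (B2) corresponds to the boundedness and learning rate conditions of [15]. Nothing is assumed about the stationary points.

**Theorem 3.1.** *Under (B1) and (B2), for every training set and every initial value,*

$$E(\mathbf W^{n+1})\le E(\mathbf W^n)-\eta\big(1-\tfrac12\eta L_R\big)\|\nabla E(\mathbf W^n)\|^2, \tag{5}$$

$$E(\mathbf W^n)\to E^*\ge0,\qquad \nabla E(\mathbf W^n)\to0, \tag{6}$$

$$\text{either }\ \|\mathbf W^n\|\to\infty\ \text{ or }\ \mathbf W^n\to\mathbf W^*\text{ for some }\mathbf W^*. \tag{7}$$

*Let (B3) hold as well. For almost every training set and every $\eta$, there is a Lebesgue null set of initial values outside which the following holds. If $\mathbf W^n\to\mathbf W^*$, and in the logistic case $\mathbf W^*$ is not mixed, then*

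$$\mathbf W^*\text{ is a regular local minimum of }E, \tag{8}$$

*and there are $C>0$ and $\varrho\in(0,1)$, depending on the run, such that*

$$\|\mathbf W^n-\mathbf W^*\|+\|\nabla E(\mathbf W^n)\|\le C\varrho^n,\qquad E(\mathbf W^n)-E^*\le C\varrho^{2n}. \tag{9}$$

Statements (5)–(7) are essentially those of [15, 1]. The new conclusions are (8) and (9).

**Remark 3.2.** The proof of (8) and (9) uses (B2) only through $\eta\lambda_{\max}(\nabla^2E(\mathbf W^*))<2$. It uses (B3) only in the dimension count of Lemma 5.5. For an arbitrarily wide network, (B3) may therefore be replaced by $J\ge k(2p+1)+3p$, where $k$ is the number of non-constant vectors $\mathbf v_i^*$ that are distinct up to sign.

## 4. An Example

The following exact example shows that non-isolated limits and non-strict saddles cannot be removed by perturbing the data.

Let $\tilde{\mathbf x}^2,\dots,\tilde{\mathbf x}^J$ affinely span $\mathbb R^{p-1}$. Let $\tilde{\mathbf x}^1=\sum_{j\ge2}\rho_j\tilde{\mathbf x}^j$ be a convex combination with positive coefficients. Put $\rho_1=-1$ and $O^j=g(0)-\varepsilon\rho_j$ with $\varepsilon>0$. Then $g_j'(0)=\varepsilon g'(0)\rho_j$ and $g_j''(0)=g'(0)^2$. Hence $\mathcal E(\mu)=\sum_jg_j(\mu\cdot\mathbf x^j)$ has a nondegenerate local minimum at $\mu^*=0$. Moreover,

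$$M=\sum_jg_j'(\mu^*\cdot\mathbf x^j)\,\tilde{\mathbf x}^j(\tilde{\mathbf x}^j)^T$$

is a positive multiple of a nonsingular covariance matrix. By the implicit function theorem, a nondegenerate minimum $\mu^*$ with $M$ positive definite persists on an open set of training sets.

Replace $\mathbf u$ by the coordinate $\mu$ defined by $\mu\cdot\mathbf x=\bar{\mathbf u}\cdot\mathbf x+\sum_iw_i(\sigma(b_i)+\sigma'(b_i)\mathbf a_i\cdot\tilde{\mathbf x})$. Taylor's formula gives

$$E=\mathcal E(\mu)+\tfrac12\sum_iw_i\sigma''(b_i)\,\mathbf a_i^TM\mathbf a_i+O\big(\|\mathbf a\|^3+\|\mu-\mu^*\|\|\mathbf a\|^2\big).$$

Thus $\{\mu=\mu^*,\ \mathbf a=0\}$ is a $2m$-dimensional manifold of stationary points with a common error. It has three parts.

- Where all $w_i\sigma''(b_i)$ are positive, the points are regular local minima. For small $\eta$ they form a normally attracting manifold of fixed points, and so attract an open set. The finiteness assumption of [15] fails in every neighbourhood of these limits.
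- Where some $w_i\sigma''(b_i)$ is negative, the points are strict saddles.
- At the remaining points the Hessian is positive semidefinite. They are limits of strict saddles with the same error, so they are not local minima. The theorems of [11, 12] do not exclude them.

## 5. Conclusions

For tanh networks and generic data with $J\ge2d$, almost every run satisfying (B2) either escapes to infinity or converges linearly to a local minimum. This strengthens the strong convergence result of [15] and proves, in this setting, the assertion made in its concluding section. We retain the bound on $\mathbf w^n$ and do not describe escaping runs beyond (5) and (6). Mixed limits of logistic networks, and sample sizes not covered by Remark 3.2, remain open.

## Appendix

We give four lemmas on iterations, two on generic data and three on stationary points, and then prove (5)–(9). The letters $c,C$ denote positive constants. We write $\Delta X_n=X_{n+1}-X_n$ and $B[\delta]=\delta^TB\delta$.

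The first lemma is the usual Łojasiewicz summation (cf. [1, 3]). The second is a deterministic result of the kind proved in [14].

**Lemma 5.1.** *Let $\vartheta\in[\frac12,1)$, $h_n>0$, $\gamma_n\ge0$ and $U_n\to0$. Suppose that for large $n$*

$$U_n-U_{n+1}\ge ch_n\gamma_n^2,\qquad U_n^\vartheta\le C\gamma_n.$$

*Then $\Sigma_n=\sum_{l\ge n}h_l\gamma_l$ is finite. If $h_n=1$, then $\Sigma_n=O(n^{-(1-\vartheta)/(2\vartheta-1)})$ for $\vartheta>\frac12$, and $\Sigma_n$ decays geometrically for $\vartheta=\frac12$. If $h_n=1/n$ and $\vartheta=\frac12$, then $\Sigma_n=O(n^{-\beta})$ for some $\beta>0$.*

*Proof.* Eventually $U_n\ge0$. We may assume $U_n>0$, since otherwise $\gamma_n$ is eventually zero. Concavity gives $U_n^{1-\vartheta}-U_{n+1}^{1-\vartheta}\ge ch_n\gamma_n$, so $\Sigma_n\le CU_n^{1-\vartheta}$. Also $U_{n+1}\le U_n-ch_nU_n^{2\vartheta}$, which settles the case $\vartheta=\frac12$. For $\vartheta>\frac12$ and $h_n=1$, it gives $U_{n+1}^{1-2\vartheta}-U_n^{1-2\vartheta}\ge c$, and the stated rate follows. □

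**Lemma 5.2.** *Let $V$ be a polynomial, $K$ a symmetric positive definite matrix and $\beta>0$. A bounded sequence satisfying*

$$\Delta X_n=-\tfrac1nK\nabla V(X_n)+O(n^{-1-\beta})$$

*converges to a critical point of $V$. If that point is nondegenerate, the distance to it is $O(n^{-\beta'})$ for some $\beta'>0$.*

*Proof.* Put $\gamma_n=\|\nabla V(X_n)\|+n^{-\beta}$, so that $\|\Delta X_n\|\le C\gamma_n/n$. By Taylor's formula, for a large constant $C'$ the sequence $V(X_n)+C'n^{-2\beta}$ eventually decreases by at least $c\gamma_n^2/n$ per step. Let $V_\infty$ be its limit and $U_n$ its excess over $V_\infty$.

By the Łojasiewicz inequality (see [1]) and compactness, there is $\vartheta\in[\frac12,1)$ such that $|V-V_\infty|^\vartheta\le C\|\nabla V\|$ at all points of a given ball where $V$ is close to $V_\infty$. Hence $U_n^\vartheta\le C\gamma_n$, and Lemma 5.1 gives $\sum\gamma_n/n<\infty$. So $X_n$ converges and its limit is critical. Near a nondegenerate critical point one can take $\vartheta=\frac12$. □

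The next lemma is a form of the classical cone argument.

**Lemma 5.3.** *Let $A$ be diagonalizable over $\mathbb R$ with a negative eigenvalue. There is $\varepsilon>0$ with the following property. Let $h_n>0$ satisfy $\sum h_n=\infty$ and $h_n\lambda_{\max}(A)\le2$. Suppose that the difference of any two points of a set $\mathcal Z$ is the first term of a bounded sequence with*

$$X_{n+1}=(I-h_nA_n)X_n,\qquad\|A_n-A\|\le\varepsilon.$$

*Then $\mathcal Z$ is null.*

*Proof.* After a linear change of variables, $A$ is diagonal. Write $X=(X^-,X^+)$, where $X^-$ belongs to the negative eigenvalues, all of which are at most $-\lambda<0$. Take $\varepsilon=\lambda/5$ in these coordinates. If $\|X_n^-\|>\|X_n^+\|$, then

$$\|X_{n+1}^-\|\ge(1+3\varepsilon h_n)\|X_n^-\|,\qquad\|X_{n+1}^+\|\le(1+2\varepsilon h_n)\|X_n^-\|.$$

The inequality therefore persists, and the sequence is unbounded. So all differences of points of $\mathcal Z$ satisfy $\|X^-\|\le\|X^+\|$. Thus $\mathcal Z$ lies in a Lipschitz graph of positive codimension. □

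**Lemma 5.4.** *Let $\mathbf W^*$ be a stationary point at which the eigenvalues of $\eta\nabla^2E$ lie in $[0,2)$. Near $\mathbf W^*$ there is a locally $T$-invariant $C^3$ manifold $\mathcal C$ that is tangent to $\ker\nabla^2E(\mathbf W^*)$ and contains all nearby stationary points. There is also a $C^1$ submersion $\Pi$ from a neighbourhood of $\mathbf W^*$ to $\mathcal C$, equal to the identity on $\mathcal C$, with $\Pi\circ T=T\circ\Pi$.*

*Proof.* This is classical, and we recall the construction of $\Pi$. After an affine change and a cut-off, $T(x,y)=(x,Ay)+N(x,y)$. Here $\|A\|<1$, and $N$ is smooth, compactly supported and as small as we wish in $C^1$. The centre manifold theorem [9, §5] gives an invariant $C^3$ graph $y=h(x)$ with $h(0)=0$, $Dh(0)=0$ and $Dh$ small. Invariance forces $h$ to have compact support.

Replace $y$ by $y-h(x)$. Then $T=(F,G)$ has bounded second derivatives, $G(x,0)=0$ and $\|\partial_yG\|\le\kappa<1$. In particular, fixed points have $y=0$. The map $S=F(\cdot,0)$ is a diffeomorphism, and we can arrange that $\|DT\|,\|DS^{-1}\|\le\Lambda$, where $\Lambda>1$ and $\kappa\Lambda^3<1$.

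For $(x_n,y_n)=T^n(x,y)$ we have, locally uniformly,

$$y_n=O(\kappa^n),\qquad Dx_n=O(\Lambda^n),\qquad Dy_n=O(n\kappa^n\Lambda^n).$$

The last bound uses $\partial_xG=O(\|y\|)$. The first two derivatives of $S^{-n}$ are $O(n\Lambda^{2n})$. Put $\Pi_n=S^{-n}(x_n)$. Then

$$\Pi_{n+1}-\Pi_n=S^{-n-1}F(x_n,y_n)-S^{-n-1}F(x_n,0)$$

has local $C^1$ norm $O(n^2\kappa^n\Lambda^{3n})$. The limit $\Pi$ is therefore $C^1$, with $\Pi(x,0)=x$ and $\Pi\circ T=S\circ\Pi$. It is a submersion near the origin. □

We now turn to the network. By (B1), $\sigma$ is odd, $\sigma'>0$, $\sigma''(t)\ne0$ for $t\ne0$, and $\sigma'''(0)\ne0$. Define the analytic function $\chi$ by

$$\sigma(b+t)=\sigma(b)+\sigma'(b)t+t^2\chi(b,t). \tag{10}$$

Then $\chi(b,0)=\frac12\sigma''(b)$, and the Taylor series of $\chi$ at the origin begins with $\frac16\sigma'''(0)(3b+t)$.

Call $\theta=(\theta_1,\dots,\theta_k)\in(\mathbb R^p)^k$ *admissible* if its vectors are non-constant and distinct up to sign. Its *features* are the $d_k=k(p+1)+p$ functions

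$$\sigma(\theta_\alpha\cdot\mathbf x),\qquad\sigma'(\theta_\alpha\cdot\mathbf x)x_l,\qquad x_l\qquad(\alpha\le k,\ l\le p).$$

The next two lemmas extend the method of [13] to the higher-order terms that we need.

**Lemma 5.5.** *For almost all inputs, each of the following lists is linearly independent on $\{\mathbf x^1,\dots,\mathbf x^J\}$, for every admissible $\theta$ and every unit vector $\mathbf v$:*

*(a) for $\alpha\le k\le m$, the features together with $\sigma''(\theta_\alpha\cdot\mathbf x)(\mathbf v\cdot\mathbf x)^2$;*

*(b) for $k<m$ and $\mathbf v$ non-constant, the features together with $(\mathbf v\cdot\mathbf x)^2x_l$, $l\le p$.*

*Proof.* We first show that no nontrivial combination $\psi$ vanishes for all $\tilde{\mathbf x}$. Suppose that some $\theta_\alpha$ occurs in $\psi$. Restrict $\psi$ to a generic real line with parameter $t$. On it, $\theta_\alpha\cdot\mathbf x=\lambda_\alpha t+\nu_\alpha$, where $\lambda_\alpha\ne0$ and the pairs $(\lambda_\alpha,\nu_\alpha)$ are distinct up to sign. Nonzero polynomial coefficients remain nonzero on this line.

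The poles of $\sigma$ are simple and lie at the odd multiples of $\mathrm i\varpi$ for some $\varpi>0$. Among the indices that occur, choose $\alpha$ with $|\lambda_\alpha|$ largest. Then $t_0=-\nu_\alpha/\lambda_\alpha+\mathrm i\varpi/|\lambda_\alpha|$ is a pole for this index and for no other index that occurs. The terms with $\sigma,\sigma',\sigma''$ have poles of orders $1,2,3$ there. Their coefficients are products of real affine functions of $t$, so those that are nonzero do not vanish at the non-real point $t_0$. Hence $\psi$ has a pole, and $\psi\not\equiv0$. If no $\theta_\alpha$ occurs, then $\psi$ is a nonzero polynomial, by comparison of degrees.

Normalize the coefficient vector of $\psi$ to unit length. Together with $\theta$ and $\mathbf v$, it ranges over an analytic manifold of dimension $k(2p+1)+2p-1$ in case (a) and $k(2p+1)+3p-2$ in case (b). By (B3), both numbers are less than $J$. For each $\psi$, the $J$-tuples of its zeros form a set of dimension at most $J(p-2)$. The analytic set of all pairs (parameters, tuple of zeros) thus has dimension less than $J(p-1)$. Its projection to the space of inputs is null. □

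Call $\mathbf W^*$ *second-order stationary* if it is stationary and its Hessian is positive semidefinite. At such a point put

$$r_j=g_j'(z(\mathbf W^*,\mathbf x^j)),\qquad\phi(\mathbf v)=\sum_jr_j\sigma(\mathbf v\cdot\mathbf x^j).$$

By (4), stationarity means $\sum_jr_j\mathbf x^j=0$, $\phi(\mathbf v_i^*)=0$ and $w_i^*\nabla\phi(\mathbf v_i^*)=0$. If $w_i^*=0$, the $\mathbf v_i\mathbf v_i$ block of the Hessian vanishes, while the $w_i\mathbf v_i$ block is $\nabla\phi(\mathbf v_i^*)$. Semidefiniteness therefore gives $\nabla\phi(\mathbf v_i^*)=0$ for every $i$.

Changing the sign of $(w_i,\mathbf v_i)$ at fixed $\bar{\mathbf u}$ does not change $z$. After such changes of coordinates, the non-constant nodes fall into *classes* $I_1,\dots,I_k$, with $\mathbf v_i^*=\theta_\alpha^*$ on $I_\alpha$ and $\theta^*$ admissible. Put $\kappa_\alpha^*=\sum_{i\in I_\alpha}w_i^*$. For $\omega=(\kappa,\theta,\mu)$ define the reduced network and its error by

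$$Z(\omega,\mathbf x)=\sum_\alpha\kappa_\alpha\sigma(\theta_\alpha\cdot\mathbf x)+\mu\cdot\mathbf x,\qquad\mathcal E(\omega)=\sum_jg_j(Z(\omega,\mathbf x^j)).$$

Then $z(\mathbf W^*,\cdot)=Z(\omega^*,\cdot)$ for a suitable $\mu^*$, and $r$ is orthogonal to the features of $\theta^*$ evaluated on the inputs. Set

$$B_\alpha=\sum_jr_j\sigma''(\theta^*_\alpha\cdot\mathbf x^j)\mathbf x^j(\mathbf x^j)^T,\quad M=\sum_jr_j\tilde{\mathbf x}^j(\tilde{\mathbf x}^j)^T,\quad P(\mathbf v)=\frac{\sigma'''(0)}6\sum_jr_j(\mathbf v\cdot\mathbf x^j)^3.$$

The matrix $B_\alpha$ is the splitting matrix of [8]. Since $\sum_jr_j\mathbf x^j=0$, we have

$$P(\mathbf v)=\tfrac12\sigma'''(0)\,b\,M[\mathbf a]+(\text{a cubic form in }\mathbf a). \tag{11}$$

**Lemma 5.6.** *For almost every training set, every second-order stationary point has the following properties.*

*(i) All $\kappa_\alpha^*$ are nonzero, and $\nabla^2\mathcal E(\omega^*)$ and all $B_\alpha$ are nonsingular.*

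*(ii) If $k<m$, then $M$ is nonsingular, $\nabla P(\mathbf v)\ne0$ for non-constant $\mathbf v$, and all non-constant critical points of $P$ on the unit sphere are nondegenerate.*

*Proof.* Fix inputs as in Lemma 5.5, and fix $k$. Let $\mathcal R_\theta\subset\mathbb R^J$ be the orthogonal complement of the evaluated features. It has dimension $J-d_k$, so

$$\mathcal N=\{(\omega,r):\theta\text{ admissible},\ r\in\mathcal R_\theta\}$$

is a manifold of dimension $J$. The targets are recovered from $(\omega,r)$ by the smooth map

$$O^j=g(Z_j)-r_j/g'(Z_j),\qquad Z_j=Z(\omega,\mathbf x^j).$$

This map sends null sets to null sets, and its critical values are null by Sard's theorem. We may thus discard its critical points and any null subset of $\mathcal N$. We first discard the sets $\{\kappa_\alpha=0\}$.

Where all $\kappa_\alpha\ne0$, the partial derivatives of $Z$ are nonzero multiples of the features. In the variables $(\omega,O)$, the manifold $\mathcal N$ is then given by $\nabla_\omega\mathcal E=0$, and the derivative of this equation in $O$ is surjective. A kernel vector $\dot\omega$ of $\nabla^2\mathcal E$ would give a tangent vector $(\dot\omega,0)$, hence a critical point of the target map. So $\nabla^2\mathcal E$ is nonsingular.

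By Fubini's theorem, it remains to prove the other properties for almost every $r$ in each fixed $\mathcal R_\theta$. Choose $r$ for which $B_\alpha(r)$ has maximal rank, and suppose that it has a unit kernel vector $\mathbf v$. Lemma 5.5(a) gives $r'\in\mathcal R_\theta$ with $B_\alpha(r')[\mathbf v]\ne0$. The Schur complement shows that $B_\alpha(r+\varepsilon r')$ has larger rank for small $\varepsilon\ne0$, a contradiction. Thus $\det B_\alpha$ is a nonzero polynomial on $\mathcal R_\theta$. The same argument applies to $M$, using Lemma 5.5(b) with $l=p$.

By Lemma 5.5(b), the linear map $r\mapsto\nabla P(\mathbf v)$ sends $\mathcal R_\theta$ onto $\mathbb R^p$ for every non-constant unit vector $\mathbf v$. By parametric transversality, for almost every $r$ both $\nabla P$ and its tangential part are transverse to zero on the non-constant part of the sphere. The sphere has dimension $p-1$, so $\nabla P$ has no zero there. Transversality of the tangential part is the asserted nondegeneracy.

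Finally, the training sets admitting a pair $(\omega,r)$ that violates (i) or (ii) form the projection of a countable union of compact sets. This set is measurable, so Fubini's theorem applies jointly to inputs and targets. □

From now on the training set is as in Lemma 5.6. Part (ii) is available whenever there is a constant node.

**Lemma 5.7.** *A second-order stationary point without idle nodes is a regular local minimum.*

*Proof.* Near the point, put

$$\kappa_\alpha=\sum_{I_\alpha}w_i,\qquad\theta_\alpha=\kappa_\alpha^{-1}\sum_{I_\alpha}w_i\mathbf v_i,\qquad\delta_i=\mathbf v_i-\theta_\alpha\quad(i\in I_\alpha).$$

Then $\sum_{I_\alpha}w_i\delta_i=0$, and we eliminate $(w_i,\delta_i)$ for one node in each class. For each constant node put $\delta_i=\mathbf a_i$ and absorb its affine part into $\mu$, as in Section 4. Let $\tau$ collect the remaining $w_i$ and the $b_i$ of the constant nodes. Then $(\tau,\omega,\delta)$ are local coordinates, and (10) gives

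$$E=\mathcal E(\omega)+\tfrac12\sum_\alpha\sum_{i\in I_\alpha}w_iB_\alpha[\delta_i]+\tfrac12\sum_{i\text{ constant}}w_i\sigma''(b_i)M[\delta_i]+O\big(\|\delta\|^3+\|\omega-\omega^*\|\|\delta\|^2\big).$$

So the manifold $\{\omega=\omega^*,\ \delta=0\}$ consists of stationary points.

The form $\sum_{I_\alpha}w_iB_\alpha[\delta_i]$ is nondegenerate on the space of all tuples $(\delta_i)$. Its restriction to the diagonal is $\kappa_\alpha B_\alpha$, which is also nondegenerate. Hence it is nondegenerate on the orthogonal complement of the diagonal with respect to this form, which is $\{\sum w_i\delta_i=0\}$. For constant nodes, $w_i\sigma''(b_i)\ne0$. The Hessian in $(\omega,\delta)$ is therefore nonsingular, and so positive definite. The Morse lemma with parameters completes the proof. □

Idle nodes are of four kinds. To each we attach variables, monomials and a *leading form*. Here $\delta\delta$ and $\delta\delta\delta$ stand for all quadratic and cubic monomials in $\delta$.

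- **I.** $w_i^*=0$ and $i\in I_\alpha$. The variables are $s=w_i$ and a vector $\delta\in\mathbb R^p$ defined below. The monomials are $s\delta\delta$, and the form is $\frac12sB_\alpha[\delta]$.
- **II.** $w_i^*=0$, $\mathbf a_i^*=0$ and $b_i^*\ne0$. The variables are $s=w_i$ and $\delta=\mathbf a_i$. The monomials are $s\delta\delta$, and the form is $\frac12\sigma''(b_i)sM[\delta]$.
- **III.** $w_i^*\ne0$ and $\mathbf v_i^*=0$. The variables are $s=b_i$ and $\delta=\mathbf a_i$. The monomials are $s\delta\delta$ and $\delta\delta\delta$, and the form is $w_iP(\mathbf v_i)$.
- **IV.** The node is null. The variables are $w_i$ and $\mathbf v_i$. The monomials are $w_i$ times those of kind III, and the form is $w_iP(\mathbf v_i)$.

Let $\xi$ collect the variables of kinds I–III, and let $\zeta$ collect those of kind IV. Both blocks are present exactly when $\mathbf W^*$ is mixed.

**Lemma 5.8.** *Near a second-order stationary point $\mathbf W^*$ with idle nodes, there is a smooth chart $\mathbf W=\Psi(q,Y)$, $q=(\tau,\xi,\zeta)$, centred at $\mathbf W^*$, in which*

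$$E=E(\mathbf W^*)+\|Y\|^2+f(q),\qquad f=\sum_{i\text{ idle}}f_i. \tag{12}$$

*Each $f_i$ is a combination of the monomials of node $i$ with coefficients smooth in $q$. Freezing the coefficients at a point of $D=\{\xi=0,\ \zeta=0\}$ gives the leading form. Let $f^{(3)}$ be the sum over kinds I–III and $f^{(4)}$ the sum over kind IV. Near the origin,*

$$|f|^{3/4}\le C\|\nabla f\|,\qquad|f^{(3)}|^{2/3}\le C\|\nabla_\xi f^{(3)}\|,\qquad\|\nabla_{\tau,\zeta}f^{(3)}\|\le C\|\xi\|\,\|\nabla_\xi f^{(3)}\|. \tag{13}$$

*If $g=\tanh$, then on $D\times\{0\}$ the columns of $\partial_\zeta\Psi$ are orthonormal and orthogonal to those of $\partial_{\tau,\xi}\Psi$.*

*Proof.* We remove the idle nodes one at a time. For kinds II–IV, absorb the affine part of (10) into $\bar{\mathbf u}$. This leaves in $z$ the remainder $w_it^2\chi(b_i,t)$, with $t=\mathbf a_i\cdot\tilde{\mathbf x}$.

For kind I, the class contains a node $l$ with $w_l^*\ne0$, because $\kappa_\alpha^*\ne0$. Replace nodes $i,l$ by one node $(\bar w,\bar{\mathbf v})$ through the locally invertible substitution

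$$w_i=s,\quad\mathbf v_i=\bar{\mathbf v}+\delta,\quad w_l=\bar w-s,\quad\mathbf v_l=\bar{\mathbf v}-\epsilon\delta,\qquad\epsilon=\frac s{\bar w-s}.$$

By (10), the remainder is $st^2\big(\chi(b,t)+\epsilon\chi(b,-\epsilon t)\big)$, with $t=\delta\cdot\mathbf x$ and $b=\bar{\mathbf v}\cdot\mathbf x$.

In every case the remainder is a combination of the node's monomials with analytic coefficients. Therefore $E=E'+\mathcal Q$, where $E'$ is the error of the smaller network and $\mathcal Q$ is a combination of all the monomials. Since $\mathcal Q$ vanishes to third order, the smaller network is second-order stationary. It has the same $\omega^*$ and $r$, and no idle node. By the proof of Lemma 5.7, $E'=E(\mathbf W^*)+\|Y\|^2$ in coordinates $(\tau,Y)$. We add to $\tau$ the differences $b_i-b_i^*$ for kind II and $w_i-w_i^*$ for kind III. On $\{Y=0\}$ the smaller network still has residual vector $r$ and class vectors $\theta_\alpha^*$. Pairing the remainders with $r$ gives the listed leading forms.

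Let $Y^*(q)$ be the local minimizer of $E$ in $Y$. The equation $2Y^*=-\nabla_Y\mathcal Q(q,Y^*)$ shows that $Y^*$ is itself a combination of the monomials. Hence $f=\|Y^*\|^2+\mathcal Q(q,Y^*)$ has the required form, with the same frozen coefficients. The Morse lemma with parameters, which changes only $Y$, gives (12).

Let $g=\tanh$, so that $\bar{\mathbf u}=\mathbf u$. The variables $\zeta$ are original weights. On $\{Y=0\}$, the other weights depend on $\zeta$ only through $w_i\sigma(b_i)$, $w_i\sigma'(b_i)\mathbf a_i$ and $Y^*$. These have zero $\zeta$-derivative on $D$, which proves the last assertion.

It remains to prove (13). Call $\delta$ the *inner* variables for kinds I and II, and $\mathbf v_i$ the inner variables for kinds III and IV. Put

$$\Gamma_i=|s|\|\delta\|\ \ (\text{I, II}),\qquad\Gamma_i=\|\mathbf a_i\|\|\mathbf v_i\|\ \ (\text{III}),\qquad\Gamma_i=|w_i|\|\mathbf a_i\|\|\mathbf v_i\|\ \ (\text{IV}).$$

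We have $\|\nabla P(\mathbf v)\|\ge c\|\mathbf a\|\|\mathbf v\|$. By homogeneity it suffices to check this on the unit sphere. Near $\mathbf a=0$ it follows from (11) and the nonsingularity of $M$, and elsewhere from $\nabla P\ne0$. So the inner gradient of each leading form has norm at least $c\Gamma_i$. Each monomial of node $i$ has inner gradient $O(\Gamma_i)$, and its absolute value is at most $\Gamma_i$ times the norm of the node's variables.

Let $F$ be $f$ or $f^{(3)}$. Let $\Gamma$ be the sum of the $\Gamma_i$ over the nodes in $F$, and let $N$ be the norm of the gradient of $F$ in their variables. As $q\to0$, the variation and the derivatives of the coefficients change the inner gradients by $o(\Gamma)$. Hence $\Gamma\le CN$. This gives the third inequality of (13), because derivatives of $f^{(3)}$ in $\tau,\zeta$ fall only on the coefficients.

For kinds I, II and IV write $f_i=w_i\varphi_i$. Then $\partial_{w_i}F=\varphi_i+O(\Gamma)$, so $|\varphi_i|\le CN$. We now bound each $f_i$.

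- For kinds I and II, $|\varphi_i|\le C\|\delta\|^2$, so $|f_i|^2\le C\Gamma_i^2|\varphi_i|\le CN^3$.
- For kind III, $|f_i|\le C\|\mathbf a_i\|^2\|\mathbf v_i\|\le C\Gamma_i^{3/2}\le CN^{3/2}$.
- For kind IV, $|\varphi_i|^2\le C(\|\mathbf a_i\|\|\mathbf v_i\|)^3$, so $|f_i|^3\le C\Gamma_i^3|\varphi_i|\le CN^4$.

Summing these bounds gives the other two inequalities. □

The next lemma is the main step.

**Lemma 5.9.** *In Lemma 5.8, suppose that $\eta\lambda_{\max}(\nabla^2E(\mathbf W^*))<2$, and that either $g=\tanh$ or $\mathbf W^*$ is not mixed. Then $\mathbf W^*$ has an open neighbourhood $\mathcal U$ such that the points whose orbits stay in $\mathcal U$ and converge to a point of $\mathcal U\cap\Psi(D\times\{0\})$ form a null set.*

*Proof.* **Step 1: reduction.** The manifold $\mathcal C$ of Lemma 5.4 is a graph $Y=h(q)$. Points of $D\times\{0\}$ are stationary, so $h=0$ on $D$. At these points $\nabla^2f=0$, so the eigenspace of $DT$ for the eigenvalue $1$ is the $q$-space. The other eigenvalues stay away from $1$. The tangent space of $\mathcal C$ is invariant under $DT$, with eigenvalues near $1$, and so equals this eigenspace. Thus $Dh=0$ on $D$.

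Let $S$ be the map induced by $T$ on the coordinate $q$ of $\mathcal C$. Multiply (3) by $\partial_q\Psi^T$, and write the step as the mean Jacobian of $q\mapsto\Psi(q,h(q))$ applied to $S(q)-q$. This gives

$$S(q)=q-K(q)\nabla f(q), \tag{14}$$

where $K$ is $C^2$ and $K=\eta(\partial_q\Psi^T\partial_q\Psi)^{-1}$ on $D$. In particular, $K$ is symmetric positive definite on $D$. If both $\xi$ and $\zeta$ are present, then $g=\tanh$, and Lemma 5.8 gives

$$K_{\xi\zeta}=0,\qquad K_{\zeta\zeta}=\eta I\qquad\text{on }D. \tag{15}$$

Below, terms involving an absent block are omitted.

The submersion $\Pi$ maps the orbits in question to $S$-orbits with the same limits, and preimages of null sets under $\Pi$ are null. It therefore suffices to treat $S$-orbits $q_n\to q^*=(\tau^*,0,0)$ near the origin. The set $D$ is null, and $S$ is a local diffeomorphism fixing it pointwise. So we may assume that no $q_n$ lies in $D$. Put $K^*=K(q^*)$, and let $Q_3(\xi)$ and $Q_4(\zeta)$ be the sums of the cubic and of the quartic leading forms at $q^*$.

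**Step 2: upper bounds.** Since $\nabla^2f(q^*)=0$, (14) gives $f(q_n)-f(q_{n+1})\ge c\|\nabla f(q_n)\|^2$ for large $n$. By (13) and Lemma 5.1 with $\vartheta=\frac34$,

$$q_n-q^*=O(n^{-1/2}). \tag{16}$$

Along the orbit we thus have $\nabla_{\tau,\xi}f^{(4)}=O(n^{-2})$, $\nabla_\zeta f^{(4)}=O(n^{-3/2})$ and $K_{\xi\zeta}=O(n^{-1/2})$. Put $\gamma_n=\|\nabla_\xi f^{(3)}(q_n)\|$. By (13), $\nabla_{\tau,\zeta}f^{(3)}=O(n^{-1/2}\gamma_n)$. Hence

$$\Delta\xi_n=-K^*_{\xi\xi}\nabla_\xi f^{(3)}(q_n)+O(n^{-1/2}\gamma_n+n^{-2}),\qquad\Delta q_n=O(\gamma_n+n^{-3/2}).$$

On the segment from $q_n$ to $q_{n+1}$, the $\xi\xi$ block of $\nabla^2f^{(3)}$ is $O(n^{-1/2})$ and the other blocks are $O(n^{-1})$. Taylor's formula and Young's inequality give, for large $n$,

$$f^{(3)}(q_{n+1})-f^{(3)}(q_n)\le-c\gamma_n^2+Cn^{-4}.$$

For large $C'$, the sequence $U_n=f^{(3)}(q_n)+C'n^{-3}$ therefore satisfies

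$$U_n-U_{n+1}\ge c(\gamma_n+n^{-2})^2,\qquad U_n^{2/3}\le C(\gamma_n+n^{-2}).$$

Since $\|\Delta\xi_n\|\le C(\gamma_n+n^{-2})$, Lemma 5.1 yields

$$\xi_n=O(n^{-1}). \tag{17}$$

**Step 3: convergence of the profiles.** By (15)–(17) and $K\in C^2$, the matrix $K_{\xi\zeta}(q_n)$ is a fixed linear function of $\zeta_n$ up to $O(n^{-1})$. Expanding (14), we obtain

$$\Delta\zeta_n=-K^*_{\zeta\zeta}\nabla Q_4(\zeta_n)+O(n^{-2}),\qquad\Delta\xi_n=-K^*_{\xi\xi}\nabla Q_3(\xi_n)+\Phi(\zeta_n)+O(n^{-5/2}).$$

Here $\Phi$ is a homogeneous polynomial map of degree four, collecting the contributions of $\nabla f^{(4)}$. The bounded sequences $\hat\zeta_n=\sqrt n\,\zeta_n$ and $\hat\xi_n=n\xi_n$ then satisfy

$$\Delta\hat\zeta_n=\tfrac1n\big(\tfrac12\hat\zeta_n-K^*_{\zeta\zeta}\nabla Q_4(\hat\zeta_n)\big)+O(n^{-3/2}), \tag{18}$$

$$\Delta\hat\xi_n=\tfrac1n\big(\hat\xi_n-K^*_{\xi\xi}\nabla Q_3(\hat\xi_n)+\Phi(\hat\zeta_n)\big)+O(n^{-3/2}). \tag{19}$$

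Apply Lemma 5.2 to (18) with $V(X)=Q_4(X)-\frac14(K^*_{\zeta\zeta})^{-1}[X]$. We get $\hat\zeta_n\to\hat\zeta$, where $\hat\zeta=2K^*_{\zeta\zeta}\nabla Q_4(\hat\zeta)$.

If both blocks are present, we also need a rate. By (15), $\eta V$ is then a sum, over the null nodes, of copies of

$$\eta wP(\mathbf v)-\tfrac14(w^2+\|\mathbf v\|^2).$$

All critical points of this function are nondegenerate. This is clear at the origin. At any other critical point, $w\ne0$ and $P(\mathbf v)\ne0$, so $\mathbf v$ is non-constant by (11). Write $\mathbf v=\rho\mathbf e$ with $\|\mathbf e\|=1$. Then $\mathbf e$ is critical for $P$ on the sphere, and the Hessian splits into a spherical block and a $(w,\rho)$ block. The first is nonsingular by Lemma 5.6(ii). Since $6\eta w\rho P(\mathbf e)=1$, the second has diagonal entries $-\frac12$ and $\frac12$, so its determinant is negative. Lemma 5.2 now gives $\hat\zeta_n-\hat\zeta=O(n^{-\beta})$ for some $\beta\in(0,\frac12]$.

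We may therefore replace $\Phi(\hat\zeta_n)$ by the constant $\Phi(\h\zeta)$ in (19), with error $O(n^{-1-\beta})$. Apply Lemma 5.2 with $V(X)=Q_3(X)-\frac12(K^*_{\xi\xi})^{-1}[X+\Phi(\hat\zeta)]$. We get $\hat\xi_n\to\hat\xi$, where $\hat\xi+\Phi(\hat\zeta)=K^*_{\xi\xi}\nabla Q_3(\hat\xi)$.

**Step 4: instability of the profiles.** Put $\rho_n=\|\xi_n\|+\|\zeta_n\|^2>0$. By (14) and (15), $\Delta\xi_n=O(\rho_n^2)$ and $\Delta\zeta_n=O(\rho_n^{3/2})$. Hence $\rho_{n+1}\ge\rho_n-C\rho_n^2$, and eventually $1/\rho_{n+1}\le1/\rho_n+2C$. So $n\rho_n\ge c$, which shows that $(\hat\xi,\hat\zeta)\ne0$.

We claim that

$$H=\operatorname{diag}\big(0,\ \nabla^2Q_3(\hat\xi),\ \nabla^2Q_4(\hat\zeta)\big)$$

has a negative eigenvalue. It suffices to find a zero diagonal entry in a nonzero row.

If $\hat\zeta\ne0$, then $\nabla Q_4(\hat\zeta)\ne0$. By Euler's identity, $P$ vanishes wherever $\nabla P$ does, so some null node has $\nabla P(\hat{\mathbf v}_i)\ne0$. For this node, $\partial_{w_i}^2Q_4=0$ and $\partial_{w_i}\nabla_{\mathbf v_i}Q_4=\nabla P(\hat{\mathbf v}_i)\ne0$.

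If $\hat\zeta=0$, then $\hat\xi\ne0$, and hence $\nabla Q_3(\hat\xi)\ne0$. So some node of kind I–III has $\hat\delta\ne0$. Its leading form is affine in $s$, and the coefficient of $s$ is a nondegenerate quadratic form in $\delta$; for kind III this is (11). Thus $\partial_s^2Q_3=0$ and $\partial_s\nabla_\delta Q_3\ne0$, which proves the claim.

The matrix $A=K^*H$ is similar to $(K^*)^{1/2}H(K^*)^{1/2}$. It is therefore diagonalizable over $\mathbb R$ and has a negative eigenvalue.

**Step 5: the null set.** The formula for $A$ defines a continuous function of an arbitrary triple $\Theta=(\tau,\hat\xi,\hat\zeta)$. By (12) and (14),

$$n\big(I-DS(\tau,\ \hat\xi/n,\ \hat\zeta/\sqrt n)\big)\to A(\Theta)$$

locally uniformly in $\Theta$. For each triple that arises as a limit in Steps 3 and 4, take $\varepsilon$ from Lemma 5.3. Choose an open ball $\mathcal B$ about the triple, and an integer $N_0\ge\|A(\Theta)\|$, such that the left side is within $\varepsilon$ of $A(\Theta)$ on $\mathcal B$ for all $n\ge N_0$. Countably many such balls cover all these triples.

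Fix one ball and an integer $N\ge N_0$. Consider the orbits with $(\tau_n,\hat\xi_n,\hat\zeta_n)\in\mathcal B$ for all $n\ge N$. By convexity of $\mathcal B$ and the integral mean value formula, their differences satisfy the hypothesis of Lemma 5.3 with $h_n=1/n$. Their $N$-th terms thus form a null set. So do their initial terms, since $S$ is a local diffeomorphism. Every orbit under consideration belongs to one of these countably many families. □

**Proof to (5)–(7).** The set $\{\|\mathbf w\|\le R\}$ is convex, so Taylor's formula gives (5). Since $E\ge0$, summing (5) gives (6).

For (7) we use [1, Theorem 3.2]. It states that a sequence either converges or tends to infinity in norm, provided that $E$ is analytic, that

$$E(\mathbf W^n)-E(\mathbf W^{n+1})\ge c\|\nabla E(\mathbf W^n)\|\,\|\mathbf W^{n+1}-\mathbf W^n\|,$$

and that equal successive errors imply equal successive iterates. These conditions follow from (B1), (3) and (5). □

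**Proof to (8).** The function $\det DT$ is analytic. At $\mathbf w=0$, $\mathbf v_i=0$ and $\mathbf u=-t\mathbf e_p$, we have $z\equiv t$, and $\nabla^2E\to0$ as $t\to\infty$. So $\det DT\not\equiv0$, and $T$ is a local diffeomorphism outside a closed null set. Hence preimages of null sets under all iterates of $T$ are null.

By (6) and (B2), every limit is a stationary point with $\eta\lambda_{\max}(\nabla^2E)<2$. We consider only such points.

Suppose first that the Hessian at such a point $\mathbf W^*$ has a negative eigenvalue. Apply Lemma 5.3 with $A=\eta\nabla^2E(\mathbf W^*)$ and $h_n=1$. It shows that the points whose orbits stay in a small ball about $\mathbf W^*$ form a null set. Countably many such balls cover all these points. As in [11, 12], only a null set of initial values converges to any of them.

Next consider the second-order stationary points with idle nodes, omitting the mixed ones in the logistic case. Divide them into finitely many groups according to which of the equations

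$$w_i=0,\qquad\mathbf a_i=0,\qquad b_i=0,\qquad\mathbf v_i=\mathbf v_l,\qquad\mathbf v_i=-\mathbf v_l$$

they satisfy. In the chart of Lemma 5.8 at $\mathbf W^*$, a nearby point of the same group has $\xi=0$ and $\zeta=0$. It also has $Y=0$, because it is stationary. Cover each group by countably many neighbourhoods from Lemma 5.9, centred at points of that group. An orbit converging to a point of the group eventually stays in one of them, so one of its iterates lies in the corresponding null set. The initial values of all these orbits therefore form a null set.

Every remaining limit allowed in the theorem is second-order stationary and has no idle node. Lemma 5.7 gives (8). □

**Proof to (9).** Near a regular local minimum, $0\le E-E^*=\|Y\|^2\le C\|\nabla E\|^2$. By (5), Lemma 5.1 applies with $U_n=E(\mathbf W^n)-E^*$, $\gamma_n=\|\nabla E(\mathbf W^n)\|$, $h_n=1$ and $\vartheta=\frac12$. Thus $\sum_{l\ge n}\gamma_l\le C\varrho^n$. Since $\|\mathbf W^n-\mathbf W^*\|\le\eta\sum_{l\ge n}\gamma_l$ and $U_n\le C\gamma_n^2$, we obtain (9). □
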